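\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cS}{\mathcal S_N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\sC}{\mathsf C}
\newcommand{\sR}{\mathsf R}
\newcommand{\gs}{\nabla_{\mathrm{sp}}}
\newcommand{\rad}{\nabla_{\mathrm{rad}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
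\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\osc}{osc}

\title{Langevin Dynamics for Spherical Spin Glasses from an Arbitrary Start:\\ The Threshold Energy and Its Lifetime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sellke proved that low temperature Langevin dynamics for the pure spherical $p$-spin model, started anywhere, climbs to energy $E_\infty-o_\beta(1)$ and stays above it for time $e^{cN}$, with $c$ small and unspecified. We improve both the energy and the time in this lower bound, again for every initialization. First, at each fixed temperature we replace $E_\infty-o_\beta(1)$ by the energy $\cE(\beta)$ that Cugliandolo and Kurchan predicted for a random start: up to time $e^{cN}$, the total time spent below $\cE(\beta)-\eta$ is bounded independently of $N$. Second, for large $\beta$ and $0<E\le E_\infty-K\beta^{-1}\log\beta$, we find up to a polynomial factor the time at which the energy first falls back to $E$. It is the reciprocal Gibbs probability of $\{H_N\le EN\}$, which is $e^{N(\beta(E_0-E)+O(\log\beta))}$ with $E_0$ the ground state energy. For large $\beta$ we also show that the energy at each late time $t$ is at least $\min\{E_0,E_\infty+\frac{\log t}{\beta N}\}-O(\beta^{-1}\log\beta)$.
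\end{abstract}

\section{Introduction}

For $p\ge2$ and independent standard Gaussians $g_{i_1,\dots,i_p}$, consider the pure $p$-spin Hamiltonian
\begin{equation}\label{eq:H}
H_N(x)=N^{-\frac{p-1}2}\sum_{i_1,\dots,i_p=1}^N g_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}
\end{equation}
on $\cS=\{x\in\R^N:\|x\|^2=N\}$. Write $h=H_N/N$ for the energy per site. Langevin dynamics at inverse temperature $\beta>0$ is the $\cS$-valued diffusion
\begin{equation}\label{eq:SDE}
\de x_t=\Big(\beta\gs H_N(x_t)-\frac{N-1}{N}x_t\Big)\de t+\sqrt2\,P^\perp_{x_t}\,\de B_t ,
\end{equation}
where $P_x^\perp$ projects onto $x^\perp$ and $\gs=P_x^\perp\nabla$. It is reversible for the Gibbs measure $\mu(\de x)\propto e^{\beta H_N(x)}\de x$, with $\de x$ the uniform probability measure.\footnote{This is the process of \cite{Sel} with parameter $\beta/2$, run at twice the speed.} We write $\P_{x_0}$ for its law given $H_N$ and the starting point $x_0$.

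On bounded time intervals, and for suitable random initializations, the large $N$ limit is described by the equations of \cite{CHS,CK}; see \cite{BDG,DGM,DS} for proofs. At low temperature the relaxation time is exponential in $N$ \cite{GJ,BJ}. We are concerned with the energy that the dynamics is guaranteed to attain, wherever it starts, on and between these time-scales.

\paragraph{The Threshold Energy}
Let $E_\infty=2\sqrt{(p-1)/p}$, and let $E_0=\lim_N\E\max_{\cS}h$ be the ground state energy \cite{ABC,CS}. For $p\ge3$ one has $E_0>E_\infty$. Cugliandolo and Kurchan \cite{CK} predicted that from a random start the energy converges to a value which can be written as
\begin{equation}\label{eq:E}
\cE(\beta)=\min_{q\in[0,1)}\Big\{\frac{q}{p\beta(1-q)}+\beta(1-q^{p-1})\Big\}.
\end{equation}
Up to the dynamical transition $\beta_d^2=\frac{(p-1)^{p-1}}{p(p-2)^{p-2}}$, the minimum is at $q=0$ and $\cE(\beta)=\beta$ is the equilibrium energy. For $\beta>\beta_d$ the minimizer is the largest root in $(0,1)$ of $\beta^2p(p-1)q^{p-2}(1-q)^2=1$. This gives the familiar form $\cE(\beta)=\beta[1-q^p+(p-2)q^{p-1}(1-q)]$. Substituting $q=1-y/\beta$ in \eqref{eq:E} shows that
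\begin{equation}\label{eq:expand}
\cE(\beta)=E_\infty-\frac1{2\beta}+O_p(\beta^{-2}).
\end{equation}

Two earlier lower bounds on the energy hold for all initializations. Ben Arous, Gheissari and Jagannath \cite{BGJ} obtained an explicit bound at each $\beta$, which stays a constant factor below $E_\infty$ as $\beta\to\infty$. Sellke \cite[Theorem 1.1]{Sel} proved that for each $\eta>0$ and $\beta\ge\beta_0(p,\eta)$, with probability $1-e^{-cN}$,
\begin{equation}\label{eq:Sel}
\inf_{t\in[T_0,T_0+e^{cN}]}h(x_t)\ge E_\infty-\eta .
\end{equation}
He also proved a matching upper bound \cite[Theorem 1.7]{Sel}: if $x_0$ is independent of $H_N$ and $\beta,T$ are fixed, then $\sup_{t\le T}h(x_t)\le E_\infty$ with probability $1-e^{-cN}$.

The bound \eqref{eq:Sel} identifies the energy only in the limit $\beta\to\infty$, and it does not say how long the bound really lasts. We address both points.

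\subsection{Our Results}

Throughout, $c>0$ is a small constant that may depend on all parameters except $N$, and $N$ is sufficiently large. A statement holds for \emph{typical} $H_N$ if it holds with probability at least $1-e^{-cN}$ over the disorder. The quantifier over $x_0$ comes after the choice of $H_N$, so $x_0$ may depend on the disorder arbitrarily.

\paragraph{Statement at Fixed Temperature}
Our first theorem says that no initialization does worse than the value \eqref{eq:E} predicted for a random one.

\begin{theorem}\label{thm:fixed}
For any $p\ge2$ and $\beta,\eta>0$ there is $T_0=T_0(p,\beta,\eta)$ such that for typical $H_N$ and every $x_0\in\cS$,
\[
\P_{x_0}\Big[\Leb\big\{t\in[0,e^{cN}]:h(x_t)\le\cE(\beta)-\eta\big\}\le T_0\Big]\ge1-e^{-cN}.
\]
\end{theorem}

\begin{remark}
The theorem bounds the total length of the exceptional times. It does not assert that they all occur at the beginning. The value $\cE(\beta)$ is optimal for $\beta\le\beta_d$, as one sees by starting in equilibrium. For fixed $\beta>\beta_d$ we do not prove a matching upper bound.
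\end{remark}

\paragraph{Statements on Activated Time-Scales}
At low temperature we obtain bounds that hold at all times after $T_0$, and we find when they stop holding. For a level $E$ and a given $T_0$, define
\[
\tau_E=\inf\{t\ge T_0:h(x_t)\le E\},\qquad t_E=\frac1{\mu(h\le E)} .
\]

\begin{theorem}\label{thm:life}
For any $p\ge2$ there are $K,\beta_0$ such that the following holds for $\beta\ge\beta_0$, with $\eps_\beta=K\beta^{-1}\log\beta$ and some $T_0,K'$ depending on $(p,\beta)$. Fix $0<E\le E_\infty-\eps_\beta$. Then for typical $H_N$,
\[
\Big|\frac{\log t_E}{\beta N}-(E_0-E)\Big|\le\eps_\beta ,
\]
and for every $x_0\in\cS$ and $t\ge1$,
\[
\P_{x_0}[\tau_E\le t]\le K'N^2\frac{t}{t_E}+e^{-cN},\qquad
\P_{x_0}[\tau_E>t]\le2\exp\Big(-\frac{t}{K't_E}\Big).
\]
In particular $N^{-3}t_E\le\tau_E\le Nt_E$ with probability $1-O(1/N)$, uniformly in $x_0$.
\end{theorem}

So the horizon $e^{cN}$ in \eqref{eq:Sel} extends to the equilibrium time-scale $t_E$, up to a polynomial factor, and no further. Together with the upper bound of \cite{Sel}, this identifies the left side of \eqref{eq:Sel} on long horizons.

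\begin{corollary}\label{cor:inf}
Let $0<a<E_0$ and $\beta\ge\beta_0(p,a)$, and let $x_0$ be independent of $H_N$. With $T_0,\eps_\beta$ as in Theorem~\ref{thm:life}, with probability $1-e^{-cN}$,
\[
\Big|\inf_{t\in[T_0,e^{\beta aN}]}h(x_t)-\min\{E_\infty,E_0-a\}\Big|\le3\eps_\beta .
\]
\end{corollary}

At a prescribed time, rather than at the worst time in an interval, the guarantee rises past $E_\infty$.

\begin{theorem}\label{thm:growth}
Let $p,\beta,\eps_\beta,T_0$ be as in Theorem~\ref{thm:life}. For typical $H_N$, every $x_0\in\cS$ and every $t\ge T_0$,
\[
\P_{x_0}\Big[h(x_t)\ge\min\Big\{E_0,\;E_\infty+\frac{\log t}{\beta N}\Big\}-\eps_\beta\Big]\ge1-e^{-cN}.
\]
Moreover the total variation mixing time is at most $\exp\big(\beta N(E_0-E_\infty+\eps_\beta)\big)$.
\end{theorem}

We do not claim that Theorem~\ref{thm:growth} is sharp. The mixing time was known to be at most $e^{O_\beta(N)}$ \cite{GJ}. For even $p\ge4$, Badiei Khuzani \cite{Bad} recently gave lower bounds on the relaxation time with Arrhenius constant $E_0-E_1$, where $E_1\in(E_\infty,E_0)$ is the index-one complexity threshold of \cite{ABC}.

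Theorems~\ref{thm:life} and \ref{thm:growth} come from a statement about deterministic Hamiltonians. Following \cite{Sel}, call a smooth function $H_N$ \textbf{$C$-bounded} if $\|\nabla^kH_N(x)\|_\op\le CN^{1-k/2}$ for $0\le k\le3$ and $\|x\|\le2\sqrt N$.

\begin{definition}\label{def:adm}
A level $E_*$ is \textbf{$(T,c)$-admissible} for $(H_N,\beta)$ if:
\begin{enumerate}[label=(\roman*)]
\item at every critical point of $H_N|_{\cS}$ with $h<E_*$, the Riemannian Hessian has at least two positive eigenvalues;
\item from every $x_0$, the dynamics hits $\{h\ge E_*\}$ by time $T$ with probability at least $1-e^{-cN}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:general}
For each $C$ there is $K$ with the following property. Let $\beta\ge3$, $T\ge1$, $c\in(0,1)$, and let $N$ be large depending on $(C,\beta,T,c)$. Let $H_N$ be $C$-bounded and let $E_*$ be $(T,c)$-admissible. Put $\eps=K\beta^{-1}\log\beta$, $T_0=2T+1$ and $\bar E=\max_{\cS}h$. Then for every $x_0$:
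\begin{enumerate}[label=(\alph*)]
\item For $t\ge T_0$, we have $\P_{x_0}\big[h(x_t)\le\min\{\bar E,E_*+\frac{\log t}{\beta N}\}-\eps\big]\le5e^{-cN}$.
\item For $t\ge e^{\beta N(\bar E-E_*+\eps)}$, the law of $x_t$ is within $5e^{-cN}$ of $\mu$ in total variation.
\item Suppose $E\le E_*-\eps$ and $\vol\{h>E-1/N\}\le1/2$. Then $|\frac{\log t_E}{\beta N}-(\bar E-E)|\le\eps$, and for some $K'=K'(C,\beta)$ and all $t\ge1$,
\[
\P_{x_0}[\tau_E\le t]\le K'N^2\frac t{t_E}+5e^{-cN},\qquad \P_{x_0}[\tau_E>t]\le2\exp\Big(-\frac{t}{16Tt_E}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $E_*^{(\delta)}$ be the lowest energy of a $\delta$-approximate local maximum, as defined in \cite{Sel}. By \cite[Theorem 1.2]{Sel}, the level $E_*^{(\delta)}-\delta$ is admissible for $\beta\ge\beta_0(C,\delta)$, with $T$ independent of $\beta$. Hence Theorem~\ref{thm:general} also extends the time horizon of that general result. It likewise shows that for fixed $E<E_\infty$ and large $\beta$, the time $T_0$ in Theorem~\ref{thm:life} can be taken independent of $\beta$.
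\end{remark}

\paragraph{On the Proofs}
For a disorder-dependent start, the Cugliandolo--Kurchan equation for the correlation function acquires terms that we cannot control. Our starting observation is that the equation for the \emph{response} function acquires none. The response is a normalized trace of products of Hessians. Such traces concentrate at speed $N^2$, so they take their typical values along all paths at once. Next, the total entropy production is $O(N)$, so at some bounded time its rate is small and the fluctuation-dissipation relation nearly holds. These two facts give a closed equation, whose long-time limit yields \eqref{eq:E}.

Each ingredient has a history. The union bound at speed $N^2$ was used for a single Hessian by Subag \cite{Sub} and in \cite{Sel}. The non-crossing expansion of the response appears in \cite{BDG,GM}, and the stationary equation is studied in \cite{CHS,DGM}. Bounding violations of the fluctuation-dissipation relation by entropy production is due to Cugliandolo, Dean and Kurchan \cite{CDK}. Measures with small relative Fisher information are used to study slowly mixing dynamics in \cite{BCESZ,LMRRW}.

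For Theorem~\ref{thm:general}, Morse theory shows that superlevel sets below $E_*$ are connected. A function with small Dirichlet energy is then almost constant on such a set, after a short smoothing. We apply this to solutions of the heat equation and to equilibrium potentials. The approach follows the critical height method of Holley, Kusuoka and Stroock \cite{HKS} and the potential theory of metastability \cite{BEGK}. Those works fix the dimension. Here we keep every loss of size $e^{O(N\log\beta)}$, which is negligible on the Arrhenius scale $e^{\beta N}$.

\paragraph{On Mixed $p$-Spin Models}
A mixed model is a finite sum $\sum_{p\ge2}\gamma_pH_{N,p}$ of independent Hamiltonians \eqref{eq:H}. Its covariance is $N\xi(\la x,y\ra/N)$, where $\xi(q)=\sum_p\gamma_p^2q^p$. Our fixed temperature argument covers all such models, with the radial derivative $\rad H_N(x)=\la x,\nabla H_N(x)\ra/N$ in place of the energy. Set
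\[
\rho(\beta)=\min_{q\in[0,1)}\Big\{\frac q{\beta(1-q)}+\beta\big(\xi'(1)-\xi'(q)\big)\Big\}.
\]

\begin{theorem}\label{thm:mixed}
For any such $\xi$ and $\beta,\eta>0$ there is $T_0$ such that for typical $H_N$ and every $x_0\in\cS$,
\[
\P_{x_0}\Big[\Leb\big\{t\in[0,e^{cN}]:\rad H_N(x_t)\le\rho(\beta)-\eta\big\}\le T_0\Big]\ge1-e^{-cN}.
\]
\end{theorem}

In the pure case $\rad H_N=ph$ and $\rho(\beta)=p\,\cE(\beta)$, so Theorem~\ref{thm:fixed} follows.

\subsection{Notations and Technical Preliminaries}

We write $H$ for $H_N$ from now on. Typical mixed $p$-spin Hamiltonians are $C$-bounded for some $C=C(\xi)$, by \cite[Proposition 2.3]{HS}. We take $C>2\sqrt{\xi''(1)}$. For $g:\cS\to\R$ let $\Lip(g)=\sup\|\gs g\|$. The Riemannian Hessian of $H$ is $\gs^2H=P_x^\perp(\nabla^2H-\rad H\cdot I)P_x^\perp$. If $H$ is $C$-bounded, then
\[
\Lip(h)\le CN^{-1/2},\qquad \Lip(\rad H)\le2CN^{-1/2},\qquad\|\gs^2H\|_\op\le2C,\qquad|\Delta H|\le2CN,
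\]
where $\Delta$ is the Laplacian of $\cS$.

The generator is $\cL=\Delta+\beta\la\gs H,\gs\,\cdot\ra$ and the semigroup is $P_t=e^{t\cL}$. It is convenient to use the unnormalized measure $\pi(\de x)=e^{\beta H(x)}\de x$, with total mass $Z$, and the Dirichlet form $\cD(u)=\int\|\gs u\|^2\de\pi$. Let $k_t(x,y)$ be the symmetric transition density with respect to $\pi$.

For $C$-bounded $H$, the Bakry--\'Emery curvature of $\cL$ is at least $-\kappa$, where $\kappa=2C\beta$. We use the standard consequences \cite[Chapters 3--5]{BGL}:
\begin{gather}
\|\gs P_tg\|\le e^{\kappa t}P_t\|\gs g\|,\label{eq:grad}\\
\Var_x g(x_t)\le\sigma^2,\qquad\P_x\big[|g(x_t)-P_tg(x)|\ge u\big]\le2e^{-u^2/2\sigma^2},\qquad\text{where }\sigma^2=2te^{2\kappa t}\Lip(g)^2 .\label{eq:conc}
\end{gather}
Throughout the paper $s=1/(1+\beta)$.

\begin{lemma}\label{lem:heat}
If $H$ is $C$-bounded, then for all $x\in\cS$,
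\[
\int k_s(x,y)^2\,\pi(\de y)=k_{2s}(x,x)\le e^{-\beta H(x)}\big(2e^{2C}(1+\beta)\big)^N .
\]
\end{lemma}

\begin{proof}
We have $e^{\beta H/2}\cL e^{-\beta H/2}=\Delta-W$, where $W=\frac{\beta^2}4\|\gs H\|^2+\frac\beta2\Delta H\ge-C\beta N$. By the Feynman--Kac formula, $k_t(x,x)\le e^{-\beta H(x)+C\beta Nt}p_t(x,x)$, where $p_t$ is the kernel of $e^{t\Delta}$ with respect to $\de x$. Spherical harmonics of degree $\ell$ have eigenvalue $\ell(\ell+N-2)/N\ge\ell/2$ and multiplicity at most $\binom{N+\ell-1}{\ell}$. So $p_{2s}(x,x)\le(1-e^{-s})^{-N}\le(2/s)^N$.
\end{proof}

In particular the density $f_s$ of $x_s$ with respect to $\mu$ satisfies, uniformly in $x_0$,
\begin{equation}\label{eq:warm}
\int f_s^2\,\de\mu=Zk_{2s}(x_0,x_0)\le e^{K_0N},\qquad K_0=K_0(C,\beta).
\end{equation}

\section{Fixed Temperature: Proof of Theorem~\ref{thm:mixed}}\label{sec:fixed}

Fix $\xi$ and $\beta$. Constants in this section may depend on both. Subsections~\ref{sub:trace} and \ref{sub:resp} compute the response along an arbitrary path. Subsection~\ref{sub:stat} bounds the radial derivative under nearly stationary measures, and Subsection~\ref{sub:occ} transfers this bound to the dynamics.

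\subsection{Products of Hessians}\label{sub:trace}

Let $\mathrm{NC}_2(k)$ be the set of non-crossing pairings of $\{1,\dots,k\}$, which is empty for odd $k$. Say that $H$ is \textbf{$m$-regular} if it is $C$-bounded and, for all $k\le m$ and all $x^1,\dots,x^k\in\cS$,
\begin{equation}\label{eq:reg}
\Big|\frac1N\Tr\big[\nabla^2H(x^k)\cdots\nabla^2H(x^1)\big]-\sum_{\varpi\in\mathrm{NC}_2(k)}\prod_{\{i,j\}\in\varpi}\xi''\Big(\frac{\la x^i,x^j\ra}N\Big)\Big|\le\frac1m .
\end{equation}

\begin{lemma}\label{lem:reg}
For each fixed $m$, typical $H$ is $m$-regular.
\end{lemma}

\begin{proof}
Fix $k\le m$ and the points $x^i$. Let $W_i$ be the compression of $\nabla^2H(x^i)$ to the orthogonal complement of their span. Differentiating the covariance shows that, in an orthonormal basis of this subspace,
\[
\E\big[(W_i)_{ab}(W_j)_{a'b'}\big]=\frac1N\,\xi''\Big(\frac{\la x^i,x^j\ra}N\Big)(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}).
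\]
Thus the $W_i$ are correlated GOE matrices. By Wick's formula, $\E\frac1N\Tr[W_k\cdots W_1]$ equals the sum in \eqref{eq:reg} up to $O(1/N)$, uniformly in the points.

Let $\chi(u)=\max(-C,\min(u,C))$ and $F=\frac1N\Tr[\chi(W_k)\cdots\chi(W_1)]$. Each $\|W_i\|_\op$ has bounded moments and exceeds $C$ with probability at most $e^{-cN}$. So the truncation changes the mean by $o(1)$.

In Frobenius norm, $W_i$ is an $O(N^{-1/2})$-Lipschitz function of the Gaussian coefficients of $H$, and $W\mapsto\chi(W)$ is $1$-Lipschitz. Also $|\Tr[XY]|\le\sqrt N\|X\|_\op\|Y\|_F$. Hence $F$ is $O(1/N)$-Lipschitz in the coefficients, and
\[
\P\big[|F-\E F|\ge1/(3m)\big]\le2e^{-cN^2}.
\]
If $H$ is $C$-bounded, then $\chi(W_i)=W_i$, and $\nabla^2H(x^i)-W_i$ has rank at most $2k$ and bounded norm. In that case the trace in \eqref{eq:reg} is $F+O(1/N)$. Moreover both terms in \eqref{eq:reg} are then $O(N^{-1/2})$-Lipschitz in each $x^i$. A union bound over a $\delta\sqrt N$-net of $\cS^k$, with $\delta=\delta(m)$ small, finishes the proof, since the net has $e^{O(N)}$ points.
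\end{proof}

\subsection{The Response Along an Arbitrary Path}\label{sub:resp}

For a smooth map $v:\cS\to\R^N$, view the differential $Dv(x)$ as an $N\times N$ matrix that annihilates $x$. Let $\phi_t(x)=\E_x[x_t]$. Then $\|\phi_t\|\le\sqrt N$, and \eqref{eq:grad} applied to linear functions gives $\|D\phi_t\|_\op\le e^{\kappa t}$. Put $\lambda(x)=1+\beta\rad H(x)$, and define $J_t$ along the trajectory by
\[
\dot J_t=\big(\beta\nabla^2H(x_t)-\lambda(x_t)I\big)J_t,\qquad J_0=I .
\]

\begin{lemma}\label{lem:resp}
If $H$ is $C$-bounded, then $\Tr D\phi_t(x)=\E_x\Tr J_t+O(\sqrt N)$, uniformly in $x$ and in bounded $t$.
\end{lemma}

\begin{proof}
Regard \eqref{eq:SDE} as an equation on $\R^N$ with diffusion matrix $\sqrt2(I-xx^\top/N)$ and drift
\[
b(x)=\beta\nabla H(x)-\big(\lambda(x)-N^{-1}\big)x,
\]
both cut off smoothly away from $\cS$. The Jacobian $M_t$ of its flow satisfies $D\phi_t(x)=\E_x[M_t]P_x^\perp$ and
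\[
\de M_t=\nabla b(x_t)M_t\,\de t-\frac{\sqrt2}N\big(\la x_t,\de B_t\ra I+x_t\,\de B_t^\top\big)M_t .
\]
On $\cS$, the matrix $\nabla b-(\beta\nabla^2H-\lambda I)=N^{-1}I-x\nabla\lambda^\top$ has bounded Frobenius norm. The martingale part of $M_t$ has total quadratic variation rate at most $8\|M_t\|_F^2/N$. For bounded $t$ we have $\|J_t\|_\op=O(1)$, so $\|M_t\|_F^2/N\le2\|M_t-J_t\|_F^2/N+O(1)$. It\^o's formula now gives
\[
\frac{\de}{\de t}\E\|M_t-J_t\|_F^2\le O(1)\big(1+\E\|M_t-J_t\|_F^2\big).
\]
By Gr\"onwall's inequality, $\E\|M_t-J_t\|_F^2=O(1)$. Finally $|\Tr(M_tP_x^\perp)-\Tr J_t|\le\sqrt N\|M_t-J_t\|_F+\|J_t\|_\op$.
\end{proof}

\subsection{Nearly Stationary Measures}\label{sub:stat}

For a probability measure $\nu=f\mu$ with $f$ smooth and positive, let $I(\nu)=\int\|\gs\log f\|^2\de\nu$ be its relative Fisher information.

\begin{proposition}\label{prop:static}
For each $\eta>0$ there is $m$ with the following property. Suppose $N\ge m$, $H$ is $m$-regular, and
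\begin{equation}\label{eq:hyp}
I(\nu)\le\frac Nm,\qquad\Var_\nu(g)\le\frac Nm\Lip(g)^2\quad\text{for all smooth }g .
\end{equation}
Then $\int\rad H\,\de\nu\ge\rho(\beta)-\eta$.
\end{proposition}

\begin{proof}
Suppose not, and take a sequence of counterexamples $(N,H,\nu)$ with $m\to\infty$. Limits below are along this sequence, with times held fixed. Passing to a subsequence, we may assume $\int\lambda\,\de\nu\to\bar\lambda$. Start the dynamics from $x_0\sim\nu$.

Integration by parts against $\mu$ gives, for scalar $g$ and $\R^N$-valued $u,v$,
\begin{align}
\Big|\int\cL g\,\de\nu\Big|&\le\Lip(g)\sqrt{I(\nu)},\label{eq:ibp1}\\
\Big|\int\big(\la u,\cL v\ra+\la Du,Dv\ra_F\big)\de\nu\Big|&=\Big|\int\la u,Dv\,\gs\log f\ra\,\de\nu\Big|\le\sup\|u\|\,\sup\|Dv\|_\op\sqrt{I(\nu)} .\label{eq:ibp2}
\end{align}

\emph{Step 1: observables are stationary and concentrated.}
Let $\Lip(g)=O(N^{-1/2})$. By \eqref{eq:grad} and \eqref{eq:ibp1}, we have $\frac{\de}{\de t}\int P_tg\,\de\nu=o(1)$, locally uniformly in $t$. By \eqref{eq:conc} and \eqref{eq:hyp},
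\[
\Var g(x_t)=\E\Var\big(g(x_t)\mid x_0\big)+\Var_\nu(P_tg)=o(1).
\]
So $g(x_t)-\int g\,\de\nu\to0$ in $L^2$. In particular $\lambda(x_t)\to\bar\lambda$.

Next take $g=\psi_u$, where $\psi_u(x)=\la x,\phi_u(x)\ra/N$. Its Lipschitz constant is at most $(1+e^{\kappa u})N^{-1/2}$. Given $x_t$, the overlap $\la x_t,x_{t+u}\ra/N$ has mean $\psi_u(x_t)$, and its variance is $O(1/N)$ by \eqref{eq:conc}. With $\sC_N(u)=\int\psi_u\,\de\nu$, we conclude that
\begin{equation}\label{eq:overlap}
\la x_t,x_{t+u}\ra/N-\sC_N(u)\to0\quad\text{in }L^2 .
\end{equation}

\emph{Step 2: the fluctuation-dissipation relation.}
Let $\sR_N(t)=\frac1N\int\Tr D\phi_t\,\de\nu$. Since $\partial_t\phi_t=\cL\phi_t$, applying \eqref{eq:ibp2} with $u(x)=x$ and $v=\phi_t$ gives
\begin{equation}\label{eq:FDT}
\sC_N'(t)=-\sR_N(t)+o(1)
\end{equation}
locally uniformly. As $|\sR_N(t)|\le e^{\kappa t}$, we may assume that $\sC_N$ converges locally uniformly to a continuous function $\sC$. It satisfies $\sC(0)=1$ and $|\sC|\le1$.

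Applying \eqref{eq:ibp2} twice, the gradient terms cancel in
\[
\frac{\de}{\de u}\int\la\phi_u,\phi_{t-u}\ra\,\de\nu=\int\big(\la\cL\phi_u,\phi_{t-u}\ra-\la\phi_u,\cL\phi_{t-u}\ra\big)\de\nu=o(N).
\]
Comparing $u=0$ with $u=t/2$ gives $\sC_N(t)=\frac1N\int\|\phi_{t/2}\|^2\de\nu+o(1)$. Hence $\sC\ge0$.

\emph{Step 3: the response equation.}
The Dyson series for $J_t$ reads
\[
\frac{\Tr J_t}N=e^{-\int_0^t\lambda(x_u)\de u}\sum_{k\ge0}\beta^k\int_{0<u_1<\dots<u_k<t}\frac1N\Tr\big[\nabla^2H(x_{u_k})\cdots\nabla^2H(x_{u_1})\big]\de u .
\]
The $k$-th term of the sum is at most $(C\beta t)^k/k!$ in absolute value. Because \eqref{eq:reg} holds at all points simultaneously, it applies to the random points $x_{u_i}$. Lemma~\ref{lem:resp}, Step 1 and dominated convergence then give $\sR_N(t)\to\sR(t):=e^{-\bar\lambda t}G(t)$, where
\[
G(t)=\sum_{k\ge0}\beta^k\int_{0<u_1<\dots<u_k<t}\ \sum_{\varpi\in\mathrm{NC}_2(k)}\prod_{\{i,j\}\in\varpi}\xi''\big(\sC(|u_i-u_j|)\big)\,\de u .
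\]
Every term is nonnegative since $\sC\ge0$, so $\sR\ge0$.

Suppose the last time $u_k=v$ is paired with the time $w$. Then the times in $(w,v)$ are paired among themselves, and so are those in $(0,w)$. Therefore
\[
G(t)=1+\beta^2\int_0^t\int_0^v\xi''(\sC(v-w))\,G(v-w)G(w)\,\de w\,\de v .
\]
Together with \eqref{eq:FDT}, this yields $\sR(0)=1$ and
\begin{equation}\label{eq:MCT}
\sC'=-\sR,\qquad\sR'(t)=-\bar\lambda\sR(t)+\beta^2\int_0^t\xi''(\sC(u))\,\sR(u)\,\sR(t-u)\,\de u .
\end{equation}

\emph{Step 4: the long-time limit.}
The function $\sC$ decreases to a limit $q\ge0$, and $q<1$ because $\sC'(0)=-1$. Thus
\[
\int_0^\infty\sR=1-q,\qquad\int_0^\infty\xi''(\sC)\,\sR=\xi'(1)-\xi'(q).
\]
Integrating \eqref{eq:MCT} over $[0,\infty)$ shows that $\sR(t)$ converges to $1-\bar\lambda(1-q)+\beta^2(\xi'(1)-\xi'(q))(1-q)$. This limit is zero, since $\sR$ is integrable. Solving for $\bar\lambda$,
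\[
\lim\int\rad H\,\de\nu=\frac{\bar\lambda-1}\beta=\frac q{\beta(1-q)}+\beta\big(\xi'(1)-\xi'(q)\big)\ge\rho(\beta).
\]
This contradicts the choice of the sequence.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:mixed}}\label{sub:occ}

\begin{proposition}\label{prop:entry}
For each $\eta>0$ there is $T$ such that for typical $H$ and every $x_0$, the dynamics hits $\{\rad H\ge\rho(\beta)-2\eta\}$ by time $T$ with probability at least $1-e^{-cN}$.
\end{proposition}

\begin{proof}
Take $m$ from Proposition~\ref{prop:static} and assume $H$ is $m$-regular. Let $\nu_t$ be the law of $x_t$ under $\P_{x_0}$. By \eqref{eq:warm} and Jensen's inequality, $\mathrm{KL}(\nu_s\|\mu)\le K_0N$. Also $\frac{\de}{\de t}\mathrm{KL}(\nu_t\|\mu)=-I(\nu_t)$. So with $T=1+K_0m$, there is $a\in[s,T]$ such that $I(\nu_a)\le N/m$.

By \eqref{eq:conc}, the variance bound in \eqref{eq:hyp} holds for $\nu_a$ once $N\ge2mTe^{2\kappa T}$. Hence $\E_{x_0}\rad H(x_a)\ge\rho(\beta)-\eta$, and the tail bound in \eqref{eq:conc} finishes the proof.
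\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
We prove the claim with $3\eta$ in place of $\eta$. Write $g=\rad H$, and set
\[
O=\{g<\rho(\beta)-2\eta\},\qquad A=\{g\le\rho(\beta)-3\eta\}.
\]
By Proposition~\ref{prop:entry}, the time $T$ semigroup killed on exiting $O$ has norm at most $e^{-cN}$ on $L^\infty$. By symmetry and interpolation, the same holds on $L^2(\pi)$. So with $\alpha=c/T$,
\begin{equation}\label{eq:dir}
\alpha N\int v^2\de\pi\le\cD(v)\qquad\text{for Lipschitz $v$ compactly supported in }O .
\end{equation}

We remove the support condition by an iteration of Agmon type. Let $u$ be smooth and put $M(y)=\int_{\{g\le y\}}u^2\de\pi$. Let $w=\ell/N$ with $\ell=4C/\sqrt\alpha$. For $y+w<\rho(\beta)-2\eta$, let $\zeta$ be the piecewise linear function of $g$ that equals $1$ on $\{g\le y\}$ and $0$ on $\{g\ge y+w\}$. Then $\|\gs\zeta\|^2\le4C^2N/\ell^2=\alpha N/4$. Applying \eqref{eq:dir} to $v=\zeta u$ gives
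\[
M(y)\le\frac2{\alpha N}\cD(u)+\frac12M(y+w).
\]
Iterate this $n=\lfloor\eta N/\ell\rfloor-1$ times, starting from $y=\rho(\beta)-3\eta$. With $\theta=\alpha N/4$, we obtain
\[
\theta\int_Au^2\de\pi\le\cD(u)+\theta2^{-n}\int u^2\de\pi .
\]
Thus the self-adjoint operator $\cL+\theta\mathbf 1_A$ is bounded above by $\theta2^{-n}$. The Feynman--Kac formula and \eqref{eq:warm} give
\[
\E_{x_0}\exp\Big(\theta\int_s^{s+2^n}\mathbf 1_A(x_t)\,\de t\Big)\le\|f_s\|_{L^2(\mu)}\,e^{\theta}\le e^{K_0N+\theta}.
\]
By Markov's inequality, the time spent in $A$ during $[0,2^n]$ exceeds $T_0=2+4(K_0+1)/\alpha$ with probability at most $e^{-N}$. Since $2^n\ge e^{cN}$ after decreasing $c$, the proof is complete.
\end{proof}

\section{Activated Time-Scales: Proof of Theorem~\ref{thm:general}}\label{sec:act}

Until Subsection~\ref{sub:apply}, $H$ is a deterministic function satisfying the hypotheses of Theorem~\ref{thm:general}. Put $L=N\log\beta$, so that $L\ge N$ and $e^{\beta\eps N}=e^{KL}$. The constants $K_1,K_2$ depend only on $C$, and $K$ is chosen large compared to them and to $C$.

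A geodesic ball of radius $\sqrt N/(2\beta)$ has volume $e^{-O(L)}$, and $h$ varies by at most $C/\beta$ on it. Centering such a ball at a maximizer of $h$ gives
\begin{equation}\label{eq:Z}
\vol\{h\ge\bar E-C/\beta\}\ge e^{-K_1L},\qquad e^{\beta\bar EN-K_1L}\le Z\le e^{\beta\bar EN}.
\end{equation}
Condition (i) of Definition~\ref{def:adm} forces $\bar E\ge E_*$. Define
\[
E'=E_*-(K_1+1)\beta^{-1}\log\beta,\qquad U=\{h\ge E'\},
\]
and let $\sigma_U$ be the hitting time of $U$. By \eqref{eq:Z} and condition (ii),
\begin{equation}\label{eq:U}
\mu(U^c)\le e^{-N},\qquad\sup_x\P_x[\sigma_U>T]\le e^{-cN}.
\end{equation}

\subsection{Flatness on a Superlevel Set}

\begin{lemma}\label{lem:conn}
The set $U$ is connected.
\end{lemma}

\begin{proof}
Choose Morse functions $h_n\to h$ in $C^2(\cS)$, and regular values $y_n\to E'$ of $h_n$, such that $U\subseteq U_n:=\{h_n\ge y_n\}$. By compactness and condition (i), for large $n$ each critical point of $h_n$ outside $U_n$ has at least two positive Hessian eigenvalues. Morse theory for $-h_n$ \cite[\S3]{Mil} shows that, up to homotopy, $\cS$ is obtained from $U_n$ by attaching cells of dimension at least two. Attaching such cells does not change the number of components, so $U_n$ is connected. The compact set $U$ is the Hausdorff limit of the $U_n$, and is therefore connected as well.
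\end{proof}

The next estimate is the main tool of this section.

\begin{lemma}\label{lem:osc}
Let $\Theta=e^{-\beta E_*N+K_2L}$. For every $u$ in the Sobolev space $W^{1,2}(\cS)$,
\[
\osc_U(P_su):=\max_UP_su-\min_UP_su\le\big(\Theta\,\cD(u)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By density we may take $u$ smooth. By \eqref{eq:grad}, Cauchy--Schwarz and Lemma~\ref{lem:heat},
\begin{equation}\label{eq:pointwise}
\|\gs P_su(x)\|^2\le e^{2\kappa s}k_{2s}(x,x)\,\cD(u)\le e^{-\beta H(x)+O(L)}\,\cD(u).
\end{equation}
Take a maximal $\sqrt N/\beta$-separated subset of $U$. It has $e^{O(L)}$ points, and the closed balls of radius $\sqrt N/\beta$ around them cover $U$. By Lemma~\ref{lem:conn}, the intersection graph of these balls is connected. So any two points of $U$ are joined by a path of length $e^{O(L)}$ inside the union of the balls. On that union, $\beta H\ge\beta E'N-CN=\beta E_*N-O(L)$. Integrating the square root of \eqref{eq:pointwise} along the path proves the lemma.
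\end{proof}

\subsection{Energy Growth and Mixing}

\begin{lemma}\label{lem:weak}
For measurable $f:\cS\to[0,1]$, every $x_0$ and every $t\ge T_0$,
\[
|P_tf(x_0)-\mu(f)|\le\big(2\Theta\,\pi(f^2)/t\big)^{1/2}+3e^{-cN}.
\]
\end{lemma}

\begin{proof}
The spectral theorem gives $\cD(P_rf)\le\pi(f^2)/r$ for $r>0$. So by Lemma~\ref{lem:osc}, the function $v=P_{r+s}f$ has oscillation at most $(\Theta\pi(f^2)/r)^{1/2}$ on $U$. Since $0\le v\le1$ and $\mu(v)=\mu(f)$, its $\mu$-average over $U$ is within $2\mu(U^c)$ of $\mu(f)$. Hence
\[
|P_{r+s}f(x)-\mu(f)|\le\big(\Theta\,\pi(f^2)/r\big)^{1/2}+2e^{-N},\qquad x\in U .
\]
Now apply the strong Markov property at $\sigma_U$ and use \eqref{eq:U}. On the event $\sigma_U\le T$ we have $r=t-\sigma_U-s\ge t/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a),(b)]
For (a), let $y=\min\{\bar E,E_*+\frac{\log t}{\beta N}\}-\eps$ and $f=\mathbf 1\{h\le y\}$. Then $\pi(f^2)\le e^{\beta yN}$. This gives $\Theta\pi(f^2)/t\le e^{(K_2-K)L}$, and also $\mu(f)\le e^{(K_1-K)L}$ by \eqref{eq:Z}. For (b), any $f$ with values in $[0,1]$ satisfies $\Theta\pi(f^2)/t\le\Theta Z/t\le e^{(K_2-K)L}$. In both cases the claim follows from Lemma~\ref{lem:weak}.
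\end{proof}

\subsection{The Lifetime}

Let $E$ be as in part (c). Put $A=\{h\le E\}$, so that $t_E=Z/\pi(A)$, and let $\sigma_A$ be the hitting time of $A$. We first control the mass near the boundary of $A$.

\begin{lemma}\label{lem:double}
We have $\pi(h\le E+1/N)\le(1+4C^2e^{2\beta}N)\,\pi(A)$ and $|\frac{\log t_E}{\beta N}-(\bar E-E)|\le\eps$.
\end{lemma}

\begin{proof}
Let $V=\vol\{h>E\}$ and $\zeta=\min\{1,N(h-E+1/N)_+\}$. By assumption $\zeta$ vanishes on at least half of the sphere. So under the uniform measure, $\Var\zeta\ge\frac12\int\zeta^2\de x\ge V/2$. The spectral gap of $\Delta$ is at least $1/2$, hence
\[
V\le4\int\|\gs\zeta\|^2\de x\le4C^2N\vol\{E-1/N<h\le E\}\le4C^2Ne^{\beta-\beta EN}\pi(A).
\]
The first claim follows because $\pi(E<h\le E+1/N)\le e^{\beta EN+\beta}V$. For the second, $V\ge e^{-K_1L}$ by \eqref{eq:Z}. So $e^{\beta EN-2K_1L}\le\pi(A)\le e^{\beta EN}$ for large $N$, and we combine this with the bounds on $Z$.
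\end{proof}

\begin{lemma}\label{lem:hit}
There is $K'=K'(C,\beta)$ such that $\P_x[\sigma_A\le t]\le K'N^2t/t_E+4e^{-N}$ for all $x\in U$ and $t\ge1$.
\end{lemma}

\begin{proof}
We treat the intervals $[0,s]$ and $[s,s+t]$ separately. Since $\cL e^{-\beta H}=-\beta(\Delta H)e^{-\beta H}$, the process $e^{-\beta H(x_r)-2C\beta Nr}$ is a supermartingale. Therefore
\[
\P_x[\sigma_A\le s]\le e^{2CN-\beta N(E'-E)}\le e^{-N}.
\]

For the second interval, let $A'=\{h<E+\frac1{2N}\}$ and $u(y)=\E_y\,e^{-\sigma_{A'}/t}$. As $A'$ is open, $u$ is its equilibrium potential \cite[\S2.1 and \S4.2]{FOT}. That is, $u$ minimizes
\[
Q(v)=\cD(v)+t^{-1}\pi(v^2)
\]
among $v\in W^{1,2}(\cS)$ equal to $1$ on $A'$. The first order condition in the direction $1-u$ gives $Q(u)=t^{-1}\pi(u)$.

Test $Q$ on the piecewise linear function of $h$ that equals $1$ on $A'$ and vanishes where $h\ge E+1/N$. By Lemma~\ref{lem:double}, for some $K''=K''(C,\beta)$,
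\[
Q(u)\le(4C^2N+1)\,\pi(h\le E+1/N)\le K''N^2\pi(A).
\]
This has two consequences:
\[
\mu(u)\le K''N^2\frac t{t_E},\qquad\Theta\,\cD(u)\le K''N^2e^{(K_2-K)L}\le e^{-2N}.
\]
Now $\min_UP_su\le\mu(u)/\mu(U)\le2\mu(u)$. By Lemma~\ref{lem:osc}, it follows that $P_su\le2\mu(u)+e^{-N}$ at every point of $U$. The probability of visiting $A$ during $[s,s+t]$ is at most $e\cdot P_su(x)$, so $K'=2eK''$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
The estimate on $t_E$ is in Lemma~\ref{lem:double}. The bound on $\P_{x_0}[\tau_E\le t]$ follows from \eqref{eq:U}, the strong Markov property at $\sigma_U$, and Lemma~\ref{lem:hit}.

It remains to bound the upper tail. Let $t_1=t_E/(4K'N^2)$. This exceeds $T_0$, since $t_E\ge Ze^{-\beta EN}\ge e^N$. By Lemma~\ref{lem:hit}, $\P_x[\sigma_A\le t_1]\le1/2$ for $x\in U$. Define
\[
\Gamma=\sup_x\E_x\int_0^{t_1}\mathbf 1_A(x_r)\,\de r .
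\]
Iterating \eqref{eq:U} gives $\sup_x\E_x\sigma_U\le2T$. After time $\sigma_U$, the set $A$ is reached within time $t_1$ with probability at most $1/2$. So $\Gamma\le2T+\Gamma/2$, that is, $\Gamma\le4T$.

Let $f(x)=\P_x[\sigma_A\le t_1]$. The stationary process spends mean time $t_1\mu(A)$ in $A$ during $[0,t_1]$. By the strong Markov property at $\sigma_A$, this mean is at most $\mu(f)\Gamma$. Hence
\[
\mu(f)\ge\frac{t_1}{4Tt_E}=\frac1{16K'TN^2}.
\]
Furthermore $2\Theta Z/t_1=8K'N^2\Theta\,\pi(A)\le e^{-2N}$. So Lemma~\ref{lem:weak} gives $P_{t_1}f\ge(32K'TN^2)^{-1}$ everywhere on $\cS$. In other words, from any point the dynamics visits $A$ during $[t_1,2t_1]$ with at least this probability. By the Markov property,
\[
\P_{x_0}[\tau_E>t]\le\Big(1-\frac1{32K'TN^2}\Big)^{\lfloor t/2t_1\rfloor}\le2\exp\Big(-\frac t{16Tt_E}\Big).\qedhere
\]
\end{proof}

\subsection{Application to Pure Models}\label{sub:apply}

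\begin{proof}[Proof of Theorems~\ref{thm:life} and \ref{thm:growth}]
Set $E_*=\cE(\beta)-1/\beta$. By \eqref{eq:expand}, we have $E_\infty-2/\beta\le E_*<E_\infty$ for $\beta\ge\beta_0(p)$. We check that $E_*$ is admissible for typical $H$.

Condition (ii) is Proposition~\ref{prop:entry} with $2\eta=p/\beta$. For condition (i), apply Lemma~\ref{lem:reg} with all points equal and $m$ large. It shows that the empirical spectral distribution of $\nabla^2H(x)$ is close, uniformly in $x$, to the semicircle law with upper edge $2\sqrt{p(p-1)}=pE_\infty$. Thus $\nabla^2H(x)$ has at least $cN$ eigenvalues above $pE_*$. On the tangent space, $\gs^2H(x)$ is the compression of $\nabla^2H(x)-ph(x)I$. So interlacing gives (i).

By Gaussian concentration of the maximum, $|\bar E-E_0|\le1/\beta$ for typical $H$. For fixed $E>0$ we have $\E\vol\{h>E/2\}\le e^{-NE^2/8}$, so the volume hypothesis in part (c) also holds for typical $H$. Both theorems now follow from Theorem~\ref{thm:general}, after enlarging $K$ and $K'$ and decreasing $c$.
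\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
Let $M=\min\{E_\infty,E_0-a\}$, and take $\beta$ large enough that $M>2\eps_\beta$. For $E=M-2\eps_\beta$, Theorem~\ref{thm:life} gives $t_E\ge e^{\beta N(a+\eps_\beta)}$. So $\tau_E>e^{\beta aN}$ with probability $1-e^{-cN}$, which is the lower bound.

For the upper bound, suppose first that $M\le E_\infty-3\eps_\beta$, and take $E=M+2\eps_\beta$. Then $t_E\le e^{\beta N(a-\eps_\beta)}$, so $\tau_E\le e^{\beta aN}$ with probability $1-e^{-cN}$. In the remaining case, \cite[Theorem 1.7]{Sel} gives $h(x_{T_0})\le E_\infty\le M+3\eps_\beta$ with probability $1-e^{-cN}$.
\end{proof}

\end{document}
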